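\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rW}{\mathrm{W}}
\newcommand{\TC}{\mathrm{T}^Q_C}

\begin{document}
\title{On Distances Given by Quantum Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the quantum optimal transport cost $\TC$ for an arbitrary positive
semidefinite cost matrix $C$ whose kernel is the symmetric subspace. It is known
that $\sqrt{\TC}$ majorizes a distance, but is never itself a distance in
dimension three or more. Let $\kappa$ be the condition number of $C$ on the
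antisymmetric subspace. We prove that in every dimension $(\TC)^{1/p}$ is a
distance on all density matrices whenever $p\ge\log_2\kappa+11/4$. For every
qutrit cost matrix the condition $p>\log_2\kappa$ is necessary. It follows that
the quantum Wasserstein-$p$ semidistance $(\rT^Q_{C^p})^{1/p}$ is a distance for
large $p$ if $\kappa<2$, and that the threshold $2$ is sharp. We also show that
$\sqrt{\TC}$ is Lipschitz with respect to the Bures distance, and find the best
constant in terms of the extreme positive eigenvalues of $C$.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Quantum transport costs and the triangle inequality}
A distance $[e_{ij}]$ on $n$ points induces the Wasserstein-$p$ distance on
probability vectors: one minimizes the mean of $e_{ij}^p$ over all couplings and
takes the $p$-th root. The triangle inequality is proved by gluing two couplings
along their common marginal. Bipartite quantum states cannot in general be glued,
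so it is not clear which quantum transport problems produce distances.

Let $\Omega_n$ be the set of density matrices on $\cH_n=\mathbb{C}^n$, $n\ge2$.
For $\rho,\sigma\in\Omega_n$ let $\Gamma^Q(\rho,\sigma)$ consist of the states
$\omega$ on $\cH_n\otimes\cH_n$ with $\tr_B\omega=\rho$ and $\tr_A\omega=\sigma$.
A Hermitian matrix $C$ defines the transport cost
\[
\TC(\rho,\sigma)=\min_{\omega\in\Gamma^Q(\rho,\sigma)}\tr C\omega .
\]
Split $\cH_n\otimes\cH_n=\cH_S\oplus\cH_A$ into the symmetric and antisymmetric
subspaces. We call $C$ a \emph{quantum cost matrix} if $C\ge0$ and
$\ker C=\cH_S$. The main examples are the projection $C^Q=\frac12(\I-S)$, where
$S$ is the SWAP operator, and
\[
C^Q_E=\sum_{i<j}e_{ij}|\psi^-_{ij}\rangle\langle\psi^-_{ij}|,\qquad
|\psi^-_{ij}\rangle=\tfrac1{\sqrt2}\big(|ij\rangle-|ji\rangle\big),\qquad
e_{ij}=e_{ji}>0 .
\]

Cole, Eckstein, Friedland and \.Zyczkowski \cite[Theorems 6.1 and 6.3]{CEFZ}
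proved that $\TC$ is a semidistance (nonnegative, symmetric and zero exactly on
the diagonal) if and only if $C$ is a quantum cost matrix. They showed that
$\sqrt{\TC}$ is then a \emph{weak distance}, which means that it majorizes some
distance. The largest such distance, $\mathcal{W}^Q_C$, is an infimum over chains
of arbitrarily many intermediate states. For $n=2$ it equals $\sqrt{\TC}$. In
\cite{FECZ} the quantum Wasserstein-$p$ semidistance
\[
\rW_{C,p}=\big(\rT^Q_{C^p}\big)^{1/p}
\]
was conjectured to be a distance for $p=2$ and all $n$, when $C$ is equal or
close to $C^Q$.

Miller \cite{Mil26a} disproved these conjectures. Gao, Ji and Yu \cite{GJY} then
showed that for $n\ge3$ no cost matrix makes $\TC$ or $\sqrt{\TC}$ a distance.
There are positive results for two restricted problems. Miller and Bistro\'n
\cite{MB} proved that $\rW_{C^Q_E,p}$ is a distance on \emph{pure} states, for
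every distance matrix $E$ and $p\ge2$. Miller \cite{Mil26b} proved that the square
root of the cost for $C^Q$ becomes a distance if only \emph{separable} couplings
are admitted.

We keep all states and all couplings, and consider higher roots. Let $\lambda$ and
$\Lambda$ be the smallest and the largest eigenvalue of $C$ on $\cH_A$, and put
\[
\kappa=\kappa(C)=\Lambda/\lambda .
\]
Our main result turns the weak distance of \cite{CEFZ} into a true one, with no
optimization over chains. For every $n$ and every quantum cost matrix,
\begin{equation}\label{main}
(\TC)^{1/p}\ \text{ is a distance on }\Omega_n\ \text{ for all }\
p\ge\log_2\kappa+\tfrac{11}4 .
\end{equation}
Thus, whenever $\TC$ is a semidistance, one of its roots is a distance.

\subsection{An outline of the main results}
Section \ref{sec:prel} develops the main tool. We deform a feasible pair of the
dual problem by resolvents, and control the loss of feasibility by a matrix
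Riccati inequality (Proposition \ref{flow}). The normalization of the dual pair is
taken from \cite{Mil26b}, where resolvents of dual variables replace gluing in the
separable problem. There the dual constraint is tested only on product vectors.
The Riccati inequality allows us to test it on entangled vectors too.

In Section \ref{sec:lip} we show that $\sqrt{\TC}$ is jointly Lipschitz in the
Bures distance, with the optimal constant $\sqrt{\lambda(\kappa^2-\kappa+1)}$
(Theorem \ref{thmlip}). Section \ref{sec:root} contains the proof of \eqref{main},
stated as Theorem \ref{thmroot}.

Section \ref{sec:low} shows that \eqref{main} is optimal up to the additive
constant. For $n\ge3$ let $p_*(C)$ be the least $p$ for which $(\TC)^{1/p}$ is a
distance. Theorems \ref{thmroot} and \ref{thmlow} give
\begin{align*}
\log_2\kappa&<p_*(C)\le\log_2\kappa+\tfrac{11}4
 &&\text{for every quantum cost matrix, if } n=3,\\
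\tfrac12\log_2\kappa&<p_*(C)\le\log_2\kappa+\tfrac{11}4
 &&\text{for every } C=C^Q_E \text{ and every } n\ge3 .
\end{align*}
We do not determine $p_*(C^Q)$ exactly. By \cite{Mil26a} and \eqref{main} it lies
in $(2,11/4]$.

In Section \ref{sec:was} we deduce that $\rW_{C,p}$ is a distance for large $p$
whenever $\kappa<2$. For qutrits this condition is also necessary. In particular,
the conjectures of \cite{FECZ} become true when $p=2$ is replaced by any $p>11/4$.
Appendix \ref{app} verifies a choice of numerical parameters.

\section{Preliminary results}\label{sec:prel}
In this section we collect known facts, normalize the dual variables, and study
their evolution under a flow.

\subsection{Notation and known facts}
From now on $C$ is a quantum cost matrix. We abbreviate $\rT=\TC$ and $P=C^Q$, so
that $\lambda P\le C\le\Lambda P$. The duality theorem \cite[Theorem 3.2]{CEFZ}
reads
\begin{equation}\label{dual}
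\rT(\rho,\sigma)=\sup\{\tr X\rho+\tr Y\sigma:\ X,Y\text{ Hermitian},\
X\otimes\I+\I\otimes Y\le C\}.
\end{equation}
Every $\omega\in\Gamma^Q(\rho,\sigma)$ is supported on
$\mathrm{range}\,\rho\otimes\mathrm{range}\,\sigma$ \cite[Appendix A]{CEFZ}. Hence
for states supported on a subspace $\cK$ one may replace $C$ by its compression
$C_\cK$ to $\cK\otimes\cK$, which is again a quantum cost matrix.

The Bures distance is
$\rB(\rho,\sigma)=(2-2\tr|\sqrt\rho\sqrt\sigma|)^{1/2}$. By Uhlmann's theorem
\cite{Uh} it is the minimum of $\|\xi-\eta\|$ over purifications $\xi,\eta$ of
$\rho,\sigma$. If $\psi$ purifies $\omega\in\Gamma^Q(\rho,\sigma)$, then $\psi$ and
$S\psi$ purify $\rho$ and $\sigma$, and $\|\psi-S\psi\|^2=4\tr P\omega$. This gives
the bound of \cite{ZYYY},
\begin{equation}\label{bures}
\lambda\,\rB(\rho,\sigma)^2\le4\,\rT(\rho,\sigma).
\end{equation}

Our theorems are unaffected by rescaling $C$. In the rest of this section, and in
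the proofs of Sections \ref{sec:lip} and \ref{sec:root}, we assume that
\[
\Lambda=2,\qquad\lambda=2/\kappa .
\]

\subsection{Normalized dual pairs}
We call a pair $(X,Y)$ of Hermitian matrices \emph{normalized} if
\[
X\otimes\I+\I\otimes Y\le C,\qquad X<\I,\qquad \I-Y\ge(\I-X)^{-1}.
\]
Then also $Y<\I$. The next lemma is contained in \cite[Section 5, Steps
1--2]{Mil26b}. We include the short argument.

\begin{lemma}\label{normal}
The supremum in \eqref{dual} may be taken over normalized pairs.
\end{lemma}
\begin{proof}
Let $(X,Y)$ be feasible. On $\cH_n\oplus\cH_n$ consider the Hermitian forms
\[
Q(u,v)=\|u-v\|^2-\langle u,Xu\rangle-\langle v,Yv\rangle,\qquad
J(u,v)=\|u\|^2-\|v\|^2 .
\]
For unit vectors $u,v$ the constraint, tested on $u\otimes v$, gives
\[
\langle u,Xu\rangle+\langle v,Yv\rangle\le1-|\langle u,v\rangle|^2\le\|u-v\|^2 .
\]
So $Q\ge0$ wherever $J=0$. By the Toeplitz--Hausdorff theorem the image of the unit
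sphere under $(J,Q)$ is compact and convex. Its lower boundary is the graph of a
convex function on $[-1,1]$ which is nonnegative at $0$. If $c$ is a subgradient at
$0$, then $Q\ge cJ$. Replace $(X,Y)$ by $(X+c\I,Y-c\I)$. This changes neither the
constraint nor the objective, and yields
\[
\begin{bmatrix}\I-X&-\I\\-\I&\I-Y\end{bmatrix}\ge0 .
\]
If $(\I-X)u=0$, then $(u,0)$ is in the kernel of this matrix, which forces $u=0$.
Thus $X<\I$, and the Schur complement gives $\I-Y\ge(\I-X)^{-1}$.
\end{proof}

For a Hermitian $X<\I$ and $0\le s\le1$ put
\[
X_s=X(\I-sX)^{-1}.
\]
Then $\frac{d}{ds}X_s=X_s^2$, so $X_s$ is nondecreasing in $s$. This is the matrix
form of the Hamilton--Jacobi flow associated with the Hellinger distance, compare
\cite{LMS}. For $s>0$ and all vectors $\xi,\eta$ we have
\begin{equation}\label{hopf}
\langle\xi,X\xi\rangle-\langle\eta,X_s\eta\rangle\le s^{-1}\|\xi-\eta\|^2,
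\end{equation}
because the difference of the two sides is
$s^{-1}\|(\I-sX)^{1/2}\xi-(\I-sX)^{-1/2}\eta\|^2$. Applying \eqref{hopf} to optimal
purifications gives
\begin{equation}\label{hopfB}
\tr X\rho\le\tr X_s\rho'+s^{-1}\rB(\rho,\rho')^2,\qquad\rho,\rho'\in\Omega_n .
\end{equation}

\subsection{A Riccati inequality}
Fix a normalized pair $(X,Y)$ and write
\[
Z_s=X_s\otimes\I+\I\otimes Y_s .
\]
A dot denotes the derivative in $s$.

\begin{lemma}\label{ric}
If $0\le s<1/2$ and $\ell\ge2/(1-2s)$, then
$\dot Z_s\le Z_s^2-\ell Z_s+\ell^2P$.
\end{lemma}
\begin{proof}
Put $r=2/\ell$, so that $s+r\le1-s$. The normalization says that
$Y\le-X(\I-X)^{-1}$. Apply the function $y\mapsto y/(1-sy)$, which is operator
monotone on $(-\infty,1)$, to get
\[
Y_s\le-X_{1-s}\le-X_{s+r}.
\]
The matrix $M=\I-rX_s=(\I-(s+r)X)(\I-sX)^{-1}$ is positive definite, and
\[
\I-rY_s\ge\I+rX_{s+r}=M^{-1}.
\]
Let $m_i$ be the eigenvalues of $M$. In an eigenbasis, $M\otimes M^{-1}-S$ vanishes
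on the vectors $|ii\rangle$, and on the span of $|ij\rangle,|ji\rangle$ it equals
$\left[\begin{smallmatrix}m_i/m_j&-1\\-1&m_j/m_i\end{smallmatrix}\right]\ge0$. Hence
\[
(\I-rX_s)\otimes(\I-rY_s)\ge M\otimes M^{-1}\ge S=\I-2P .
\]
Expanding the product gives $2X_s\otimes Y_s\ge\ell Z_s-\ell^2P$. It remains to note
that $\dot Z_s=X_s^2\otimes\I+\I\otimes Y_s^2=Z_s^2-2X_s\otimes Y_s$.
\end{proof}

\begin{proposition}\label{flow}
Let $(X,Y)$ be normalized and $L^2=\lambda(\kappa^2-\kappa+1)$. Then
\begin{enumerate}[(a)]
\item $Z_s\le C+\dfrac{4s}{1-2s}P$ for $0\le s<1/2$;
\item $Z_s\le(1-L^2s)^{-1}C$ for $0\le s<L^{-2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use the standard comparison argument for Riccati equations. Let $G_s$ be a
smooth Hermitian path on $[0,s_0)\subset[0,1/2)$, and let $\ell_s\ge2/(1-2s)$ be a
continuous function. Suppose that
\begin{equation}\label{super}
G_0=C,\qquad\dot G_s\ge G_s^2-\ell_sG_s+\ell_s^2P .
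\end{equation}
Put $F_s=G_s-Z_s$ and $H_s=\frac12(G_s+Z_s-\ell_s\I)$. Lemma \ref{ric} gives
\[
\dot F_s\ge G_s^2-Z_s^2-\ell_sF_s=H_sF_s+F_sH_s .
\]
The solution of the linear equation $\dot R_s=-H_sR_s$, $R_0=\I$, is invertible, and
\[
\tfrac{d}{ds}\big(R_s^\dagger F_sR_s\big)
=R_s^\dagger\big(\dot F_s-H_sF_s-F_sH_s\big)R_s\ge0 .
\]
As $F_0\ge0$, we conclude that $Z_s\le G_s$ on $[0,s_0)$. We now check
\eqref{super} in both cases.

(a) Take $\ell_s=2/(1-2s)$ and $G_s=C+(\ell_s-2)P$. Then $\dot G_s=\ell_s^2P$. Also
$0\le G_s\le\ell_s\I$, so $G_s^2-\ell_sG_s\le0$.

(b) The function $c\mapsto c-2+4/c$ decreases on $(0,2]$. Its value at $\lambda$ is
$L^2$ and its value at $2$ is $2$. Hence $L^2\ge2$ and $C^2-2C+4P\le L^2C$. Take
$g_s=(1-L^2s)^{-1}$, $G_s=g_sC$ and $\ell_s=2g_s\ge2/(1-2s)$. Then
\[
\dot G_s=L^2g_s^2C\ge g_s^2(C^2-2C+4P)=G_s^2-\ell_sG_s+\ell_s^2P.\qedhere
\]
\end{proof}

\section{The quantum transport cost and the Bures distance}\label{sec:lip}
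Our first application of the flow is a sharp stability estimate.

\begin{theorem}\label{thmlip}
Let $C$ be a quantum cost matrix and $L=\sqrt{\lambda(\kappa^2-\kappa+1)}$.
\begin{enumerate}[(a)]
\item For all $\rho,\sigma,\rho',\sigma'\in\Omega_n$,
\[
\Big|\sqrt{\TC(\rho,\sigma)}-\sqrt{\TC(\rho',\sigma')}\Big|
\le L\sqrt{\rB(\rho,\rho')^2+\rB(\sigma,\sigma')^2}.
\]
\item For every $n\ge3$ and $0<\lambda\le\Lambda$ there is a quantum cost matrix with
these extreme eigenvalues for which $L$ cannot be decreased. In particular, the best
constant for $C^Q$ is $1$ when $n\ge3$.
\end{enumerate}
\end{theorem}

By \eqref{bures} we have $\frac12\sqrt\lambda\,\rB\le\mathcal{W}^Q_C$. So (a) gives
the following substitute for the triangle inequality at $p=2$:
\[
\sqrt{\TC(\rho,\tau)}\le\sqrt{\TC(\rho,\sigma)}
+2\sqrt{\kappa^2-\kappa+1}\;\mathcal{W}^Q_C(\sigma,\tau).
\]

\begin{proof}[Proof of Theorem \ref{thmlip}]
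(a) Put $d^2=\rB(\rho,\rho')^2+\rB(\sigma,\sigma')^2$. Let $(X,Y)$ be normalized and
$0<s<L^{-2}$. By \eqref{hopfB} and Proposition \ref{flow}(b),
\[
\tr X\rho+\tr Y\sigma\le\tr X_s\rho'+\tr Y_s\sigma'+\frac{d^2}s
\le\frac{\rT(\rho',\sigma')}{1-L^2s}+\frac{d^2}s .
\]
Take the supremum over $(X,Y)$ and the infimum over $s$. This gives
$\rT(\rho,\sigma)\le(\sqrt{\rT(\rho',\sigma')}+Ld)^2$. Now interchange the two pairs.

(b) Write $\lambda=2w$ with $0<w\le1$. Let $C=C^Q_E$ with $e_{12}=2w$ and all other
weights equal to $2$. By compression we may assume that $n=3$. For small
$\varepsilon>0$ and $N>2$ put $N'=N-1-\varepsilon^2$ and
\[
\rho=N^{-1}\diag(1,\varepsilon^2,N'),\qquad\sigma=N^{-1}\diag(\varepsilon^2,1,N').
\]
With $|\chi\rangle=|12\rangle+\varepsilon|21\rangle$, the state
$N^{-1}(|\chi\rangle\langle\chi|+N'|33\rangle\langle33|)$ is a coupling of cost
$w(1-\varepsilon)^2/N$. Let $X=\diag(x_1,x_2,0)$ and $Y=\diag(y_1,y_2,0)$, where
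\[
x_2=1-\varepsilon^{-1/2},\quad y_2=1-\varepsilon^{1/2},\quad
x_1=w(1-\varepsilon)-y_2,\quad y_1=w(1-\varepsilon^{-1})-x_2 .
\]
The matrix $C-X\otimes\I-\I\otimes Y$ is the direct sum of a zero block and the
blocks
\[
w\begin{bmatrix}\varepsilon&-1\\-1&\varepsilon^{-1}\end{bmatrix},\qquad
\begin{bmatrix}1-x_i&-1\\-1&1-y_i\end{bmatrix},\qquad[-x_i-y_i],\qquad i=1,2 .
\]
We have $(1-x_2)(1-y_2)=1$, while $x_1\to w-1$ and $y_1\to-\infty$ as
$\varepsilon\to0$. So all blocks are positive semidefinite for small $\varepsilon$.
Moreover $\tr X\rho+\tr Y\sigma=w(1-\varepsilon)^2/N$, and hence this number equals
$\rT(\rho,\sigma)$.

Let $v=\tr X^2\rho-(\tr X\rho)^2+\tr Y^2\sigma-(\tr Y\sigma)^2$. For small $r>0$
consider the diagonal states
\[
\rho'=\rho+2r\big(X-(\tr X\rho)\I\big)\rho,\qquad
\sigma'=\sigma+2r\big(Y-(\tr Y\sigma)\I\big)\sigma .
\]
Then $d^2=r^2v+O(r^3)$, and \eqref{dual} gives
$\rT(\rho',\sigma')\ge\rT(\rho,\sigma)+2rv$. Letting $r\to0$, we see that the square
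of any constant valid in (a) is at least $v/\rT(\rho,\sigma)$. Finally,
\[
\lim_{\varepsilon\to0}\lim_{N\to\infty}\frac{v}{\rT(\rho,\sigma)}
=\lim_{\varepsilon\to0}
\frac{x_1^2+\varepsilon^2x_2^2+\varepsilon^2y_1^2+y_2^2}{w(1-\varepsilon)^2}
=\frac{(1-w)^2+w^2+1}{w}=L^2.\qedhere
\]
\end{proof}

\section{Roots of the quantum transport cost are distances}\label{sec:root}
This section proves the main theorem of the paper.

\begin{theorem}\label{thmroot}
Let $n\ge2$ and let $C$ be a quantum cost matrix on $\cH_n\otimes\cH_n$. Then
$(\TC)^{1/p}$ is a distance on $\Omega_n$ for every
$p\ge\log_2\kappa(C)+11/4$. In particular, $(\rT^Q_{C^Q})^{4/11}$ is a distance in
every dimension.
\end{theorem}

We first derive a family of linear inequalities between the three costs of a
triangle. Then we choose its parameters according to the ratio of two of the sides.

\subsection{An estimate for commuting dual variables}
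For $\mu,\nu\ge0$ with $\mu+\nu>0$ define
\[
h(\mu,\nu)=\max\Big\{\mu+\nu-\sqrt{\mu(\mu+\nu)},\ \frac{\nu^2}{\mu+\nu}\Big\}.
\]

\begin{lemma}\label{mix}
Let $X<\I$, $0<s\le1$ and $\omega\in\Gamma^Q(\rho,\sigma)$. Then
\begin{equation}\label{mix1}
(\mu+\nu)\tr X\rho-\tr X_s(\mu\rho+\nu\sigma)\le\frac{4h(\mu,\nu)}s\tr P\omega .
\end{equation}
\end{lemma}
\begin{proof}
By homogeneity assume that $\mu+\nu=1$, so $h=\max\{1-\sqrt\mu,\nu^2\}$. We claim
that for $a,b\ge0$
\begin{equation}\label{scalar}
\big(a-\sqrt{\mu a^2+\nu b^2}\big)^2+\big(b-\sqrt{\mu b^2+\nu a^2}\big)^2
\le2h\,(a-b)^2 .
\end{equation}
Normalize $a^2+b^2=1$ and put $z=(a-b)^2=1-2ab\in[0,1]$. The claim says that
$\Sigma=a\sqrt{\mu a^2+\nu b^2}+b\sqrt{\mu b^2+\nu a^2}$ is at least $1-hz$. We have
\[
\Sigma^2=\mu(1-2a^2b^2)+2\nu a^2b^2+2ab\sqrt{\mu\nu+(\mu-\nu)^2a^2b^2}.
\]
Since $4\mu\nu+(\mu-\nu)^2=1$, the Cauchy--Schwarz inequality bounds the last square
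root from below by $2\mu\nu+(\mu-\nu)^2ab=ab+2\mu\nu z$. Therefore
\[
\Sigma^2-(1-hz)^2\ge\mu+\nu(1-z)^2+2\mu\nu z(1-z)-(1-hz)^2=z\,f(z),
\]
where $f$ is affine, $f(0)=2(h-\nu^2)\ge0$ and $f(1)=\mu-(1-h)^2\ge0$. This proves
\eqref{scalar}.

Work in an eigenbasis of $X$ and put $w_{ij}=\langle ij|\omega|ij\rangle$. Then
$\rho_{ii}=\sum_jw_{ij}$ and $\sigma_{ii}=\sum_jw_{ji}$. By the scalar case of
\eqref{hopf}, followed by \eqref{scalar}, the left side of \eqref{mix1} is at most
\[
\frac1s\sum_{i,j}\big(\sqrt{w_{ij}}-\sqrt{\mu w_{ij}+\nu w_{ji}}\big)^2
\le\frac{2h}s\sum_{i<j}\big(\sqrt{w_{ij}}-\sqrt{w_{ji}}\big)^2 .
\]
As $|\langle ij|\omega|ji\rangle|\le\sqrt{w_{ij}w_{ji}}$, the last sum is at most
$2\sum_{i<j}\langle\psi^-_{ij}|\omega|\psi^-_{ij}\rangle=2\tr P\omega$.
\end{proof}

\subsection{Linear inequalities for three states}
Given $0<\mu\le1$ and $0<s\le t<1/2$, put
\begin{equation}\label{par}
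\begin{gathered}
\nu=1-\mu,\qquad\mu'=\mu\,\frac{s(1-t)}{t(1-s)},\\
\alpha=\frac{2\mu s}{1-2s}+\frac{2h(\mu',\nu)}t,\qquad
\beta=\frac{2\nu t}{1-2t}+\frac{2h(\nu,\mu)}s .
\end{gathered}
\end{equation}

\begin{proposition}\label{three}
For all $\rho,\sigma,\tau\in\Omega_n$,
\[
\rT(\rho,\tau)\le(\mu+\kappa\alpha)\,\rT(\rho,\sigma)
+(\nu+\kappa\beta)\,\rT(\sigma,\tau).
\]
\end{proposition}
\begin{proof}
Let $\omega_1\in\Gamma^Q(\rho,\sigma)$ and $\omega_2\in\Gamma^Q(\sigma,\tau)$ be
optimal. Put $T_k=\tr C\omega_k$ and $q_k=\tr P\omega_k$. Since
$C\ge(2/\kappa)P$, we have $2q_k\le\kappa T_k$. For a normalized pair $(X,Y)$ write
\[
\tr X\rho+\tr Y\tau=\mu(\tr X_s\rho+\tr Y_s\sigma)
+\nu(\tr X_t\sigma+\tr Y_t\tau)+D_1+D_2,
\]
where
\[
D_1=\tr(X-\mu X_s)\rho-\nu\tr X_t\sigma,\qquad
D_2=\tr(Y-\nu Y_t)\tau-\mu\tr Y_s\sigma .
\]
Proposition \ref{flow}(a), tested on $\omega_1$ and $\omega_2$, gives
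\[
\tr X_s\rho+\tr Y_s\sigma\le T_1+\frac{4s}{1-2s}q_1,\qquad
\tr X_t\sigma+\tr Y_t\tau\le T_2+\frac{4t}{1-2t}q_2 .
\]

We have $X_s-X=sX^2(\I-sX)^{-1}$, and $(1-tx)/(1-sx)\ge(1-t)/(1-s)$ for $x\le1$.
Hence $\mu(X_s-X)\ge\mu'(X_t-X)$, that is,
\[
X-\mu X_s\le(\mu'+\nu)X-\mu'X_t .
\]
Lemma \ref{mix} now yields $D_1\le4h(\mu',\nu)q_1/t$. Next, $Y_t\ge Y_s$, so Lemma
\ref{mix} applied to $S\omega_2S\in\Gamma^Q(\tau,\sigma)$ yields
\[
D_2\le\tr Y\tau-\tr Y_s(\nu\tau+\mu\sigma)\le4h(\nu,\mu)q_2/s .
\]
Adding the four estimates, we obtain
\[
\tr X\rho+\tr Y\tau\le\mu T_1+\nu T_2+2\alpha q_1+2\beta q_2 .
\]
The proposition follows from $2q_k\le\kappa T_k$ and Lemma \ref{normal}.
\end{proof}

\subsection{Proof of Theorem \ref{thmroot}}
Put $p_0=11/4$ and $\Phi_p(x)=(1+x^{2/p})^p$. We need two facts about these
functions. The first is verified in Appendix \ref{app}.

\begin{lemma}\label{choice}
For every $x\in(0,1]$ the parameters $\mu,s,t$ in \eqref{par} can be chosen so that
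\begin{equation}\label{choice1}
\mu+\alpha+(\nu+\beta)x^2\le\Phi_{p_0}(x),\qquad\alpha+\beta x^2\le2^{p_0}x .
\end{equation}
\end{lemma}

\begin{lemma}\label{mono}
For $x\in(0,1]$ the function $p\mapsto\Phi_p(x)-2^px$ is nondecreasing on
$[2,\infty)$.
\end{lemma}
\begin{proof}
Let $r=(1-x^{2/p})/(1+x^{2/p})\in[0,1)$. Then $2^px=(1-r^2)^{p/2}\Phi_p(x)$.
Differentiation gives a binary entropy, which we estimate by its usual series:
\begin{align*}
\partial_p\ln\Phi_p(x)
&=-\frac{1+r}2\ln\frac{1+r}2-\frac{1-r}2\ln\frac{1-r}2\\
&=\ln2-\sum_{k\ge1}\frac{r^{2k}}{2k(2k-1)}\ge(1-r^2)\ln2 .
\end{align*}
For $p\ge2$ we have $1-r^2\ge(1-r^2)^{p/2}$. Hence
$\partial_p\Phi_p(x)\ge2^px\ln2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmroot}]
Since $\rT$ is a semidistance, only the triangle inequality needs a proof. It is
trivial if the middle state $\sigma$ equals $\rho$ or $\tau$. By symmetry we may
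therefore assume that $\rT(\sigma,\tau)=x^2\,\rT(\rho,\sigma)>0$ with $x\in(0,1]$.
Choose $\mu,s,t$ as in Lemma \ref{choice}. The assumption on $p$ says that
$\kappa2^{p_0}\le2^p$. By Proposition \ref{three} and Lemma \ref{mono},
\begin{align*}
\frac{\rT(\rho,\tau)}{\rT(\rho,\sigma)}
&\le\mu+\alpha+(\nu+\beta)x^2+(\kappa-1)(\alpha+\beta x^2)\\
&\le\Phi_{p_0}(x)+(2^p-2^{p_0})x\le\Phi_p(x).
\end{align*}
Taking $p$-th roots gives
$\rT(\rho,\tau)^{1/p}\le\rT(\rho,\sigma)^{1/p}+\rT(\sigma,\tau)^{1/p}$.
\end{proof}

\section{A lower bound on the exponent}\label{sec:low}
We now show that the term $\log_2\kappa$ in Theorem \ref{thmroot} cannot be avoided.

\begin{theorem}\label{thmlow}
Let $n\ge3$ and $p>0$, and suppose that $(\TC)^{1/p}$ is a distance on $\Omega_n$.
\begin{enumerate}[(a)]
\item For every three-dimensional subspace $\cK\subset\cH_n$ we have
$\kappa(C_\cK)<2^p$. In particular, $p>\log_2\kappa(C)$ if $n=3$.
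\item If $C=C^Q_E$, then $e_{ik}<2^pe_{ij}$ for all distinct $i,j,k$, and
$p>\frac12\log_2\kappa(C)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By compression we may assume that $n=3$. Every quantum cost matrix for qutrits
has the form $C^Q_E$ in a suitable orthonormal basis \cite[Lemma 3.3]{GJY}. Order
this basis so that $e_{12}=\lambda$ and $e_{13}=\Lambda$. Put
$|\pm\rangle=(|1\rangle\pm|3\rangle)/\sqrt2$ and
\[
|\phi_\pm\rangle=\tfrac1{\sqrt3}\big(|12\rangle\pm|32\rangle\pm|23\rangle\big)
=\sqrt{\tfrac23}\,|\pm\rangle|2\rangle\pm\sqrt{\tfrac13}\,|2\rangle|3\rangle .
\]
The two marginals of $|\phi_\pm\rangle$ are
\[
\rho_\pm=\tfrac23|\pm\rangle\langle\pm|+\tfrac13|2\rangle\langle2|,\qquad
\sigma=\tfrac23|2\rangle\langle2|+\tfrac13|3\rangle\langle3| .
\]
As $P|\phi_\pm\rangle=|\psi^-_{12}\rangle/\sqrt6$, we get
$\rT(\rho_\pm,\sigma)\le\lambda/6$. The triangle inequality then gives
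$\rT(\rho_+,\rho_-)\le2^p\lambda/6$.

Let $\omega\in\Gamma^Q(\rho_+,\rho_-)$ be optimal. It is supported on the span of
\[
|+\rangle|-\rangle,\qquad|+\rangle|2\rangle,\qquad
|2\rangle|-\rangle,\qquad|2\rangle|2\rangle .
\]
The marginals force its diagonal entries in this basis to be
$w,\ \frac23-w,\ \frac23-w,\ w-\frac13$ for some $w\in[\frac13,\frac23]$. The
operator $S$ fixes the fourth vector and maps the other three into the orthogonal
complement of the span. Hence $\tr S\omega=w-\frac13$ and
$\tr P\omega=\frac23-\frac w2$. Up to a sign, $|\psi^-_{13}\rangle$ equals
$(|+\rangle|-\rangle-|-\rangle|+\rangle)/\sqrt2$, so
$\langle\psi^-_{13}|\omega|\psi^-_{13}\rangle=w/2$. From
$C\ge\lambda P+(\Lambda-\lambda)|\psi^-_{13}\rangle\langle\psi^-_{13}|$ we deduce
\[
\rT(\rho_+,\rho_-)\ge\frac{\Lambda w}2+\lambda\Big(\frac23-w\Big)>\frac\Lambda6 .
\]
Therefore $\Lambda<2^p\lambda$.

(b) The first claim is (a) for the span of $|i\rangle,|j\rangle,|k\rangle$. For
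disjoint pairs $\{i,j\}$ and $\{k,l\}$ it gives $e_{kl}<2^pe_{ik}<4^pe_{ij}$. Thus
the ratio of any two weights is less than $4^p$.
\end{proof}

\section{The quantum Wasserstein-$p$ distance}\label{sec:was}
In $\rW_{C,p}=(\rT^Q_{C^p})^{1/p}$ the cost matrix changes together with the root.
The upper and lower bounds above have the same leading term, and this produces an
exact threshold.

\begin{theorem}\label{thmwas}
Let $C$ be a quantum cost matrix on $\cH_n\otimes\cH_n$.
\begin{enumerate}[(a)]
\item If $\kappa(C)<2$, then $\rW_{C,p}$ is a distance on $\Omega_n$ for all
\[
p\ge\frac{11}{4\,(1-\log_2\kappa(C))}.
\]
\item For $n=3$, the function $\rW_{C,p}$ is a distance for some $p>0$ if and only if
$\kappa(C)<2$.
\item Let $n\ge3$ and $C=C^Q_E$. If $e_{ik}\ge2e_{ij}$ for some distinct $i,j,k$, then
$\rW_{C,p}$ is not a distance for any $p>0$. Hence the threshold $2$ in (a) is sharp
for every $n\ge3$.
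\end{enumerate}
\end{theorem}
\begin{proof}
The matrix $C^p$ is a quantum cost matrix with $\kappa(C^p)=\kappa(C)^p$. The
condition in (a) is $p\ge\log_2\kappa(C^p)+11/4$, so Theorem \ref{thmroot} applies.
If $n=3$ and $\rW_{C,p}$ is a distance, then Theorem \ref{thmlow}(a) gives
$\kappa(C)^p<2^p$. Together with (a) this proves (b). The matrix $(C^Q_E)^p$ has the
weights $e_{ij}^p$, so the first claim of (c) follows from Theorem \ref{thmlow}(b).
For the second, take $e_{12}=1$ and all other weights equal to $2$.
\end{proof}

For example, a triangle with side lengths $e_{12},e_{13},e_{23}$ induces a quantum
Wasserstein distance of some order on the states of a qutrit exactly when its
longest side is less than twice its shortest side.

\appendix
\section{The choice of parameters}\label{app}
Here we prove Lemma \ref{choice}. We use that $y\mapsto(1+y^{1/q})^q$ is concave on
$[0,\infty)$ for $q\ge1$, since its derivative $(1+y^{-1/q})^{q-1}$ is
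nonincreasing. Thus $\Phi_{p_0}$ is concave as a function of $x^2$, and
$\sqrt{\Phi_{p_0}}$ is concave as a function of $x$. Note also that $2^{p_0}>6.727$.

Let first $0<x\le0.3$. Take $\mu=1$ and $s=t=x/(1+2x)$. Then $\alpha=2x$ and
$\beta=4+2/x$, so $\alpha+\beta x^2=4x+4x^2\le5.2\,x$. The first inequality in
\eqref{choice1} becomes $1+2x\le\sqrt{\Phi_{p_0}(x)}$. It holds at $x=0$, and at
$x=0.3$ because $\Phi_{p_0}(0.3)>2.6>1.6^2$. By concavity it holds in between.

On the rest of the range we use three fixed choices.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c|c|c}
x&(\mu,s,t)&\mu'&h(\mu',\nu)&h(\nu,\mu)&\alpha\le&\beta\le\\\hline
{[0.3,\,0.45]}&(\frac34,\frac15,\frac25)&\frac9{32}&\frac{17-\sqrt{153}}{32}
 &\frac9{16}&1.224&6.625\\
{[0.45,\,0.7]}&(\frac58,\frac14,\frac38)&\frac{25}{72}&\frac{52-\sqrt{1300}}{72}
 &\frac{25}{64}&1.807&4.25\\
{[0.7,\,1]}&(\frac12,\frac3{10},\frac3{10})&\frac12&1-\frac1{\sqrt2}
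 &1-\frac1{\sqrt2}&2.703&2.703
\end{array}
\]
For fixed parameters, the first inequality in \eqref{choice1} bounds an affine
function of $x^2$ by a concave one. The second bounds a convex function of $x$ by a
linear one. So it suffices to check the endpoints of the three intervals. In the
next table, the upper bounds at a common endpoint hold for both adjacent choices.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{r|cccc}
x&0.3&0.45&0.7&1\\\hline
\mu+\alpha+(\nu+\beta)x^2\le&2.593&3.369&4.773&6.406\\
\Phi_{p_0}(x)\ge&2.605&3.393&4.818&6.727\\
(\alpha+\beta x^2)/x\le&6.07&5.93&5.76&5.41
\end{array}
\]
Both inequalities hold at every endpoint, which proves the lemma.\qed

\end{document}
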